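\documentclass[10pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Tg}{T_{\mathrm{geom}}}
\newcommand{\Cobs}{C_{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

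\title[The Cost of Localized Observability]{The Cost of Localized Observability for Transport Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We estimate the cost of observing a constant-coefficient transport system on the real line from a subset $\cO$, through part of its components. The speeds are real and nonzero, and the Kalman rank condition holds with index $K$.

For every measurable set and every Jordan structure, we show that observability in time $T$ in the Kalman-adapted space is equivalent to $\gamma>0$, where $\gamma$ is the infimal fraction of time spent in $\cO$ by a slowest characteristic. If the transport matrix is diagonalizable, restricting the observation from the line to $\cO$ costs at most $C\gamma^{-(2K+1)}$, with $C$ independent of $\cO$ and $T$. This exponent is optimal when the speeds are commensurable.

For unions of intervals with lengths bounded below and gaps bounded above, we compute the leading term of this cost at the critical time $\Tg$. For diagonalizable systems it has order $(T-\Tg)^{-1}$, unless two opposite slowest waves can cancel in the observation, in which case it has order $(T-\Tg)^{-2}$. The known upper bound was $(T-\Tg)^{-(2p-1)}$ for $p$ speeds. We also find the leading term in the presence of Jordan blocks, except when this cancellation occurs together with a nontrivial block at a slowest speed.
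\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A solution of a transport system can be hard to detect for two reasons. Its characteristics may spend little time in the observation region, and waves of different speeds may cancel there in the measured components. This paper quantifies the two effects and their interaction.

Let $A\in\R^{N\times N}$ and $B\in\R^{N\times m}$, and let $\cO\subset\R$ be measurable. We consider the controlled system
\begin{equation}\label{eq:control}
y_t+Ay_x=B\one_\cO u\quad\text{in }(0,T)\times\R,\qquad y(0)=y_0,
\end{equation}
and its adjoint
\begin{equation}\label{eq:adjoint}
q_t+A^\top q_x=0\quad\text{in }(0,T)\times\R,\qquad q(T)=q_T,
\end{equation}
of which $B^\top q$ is measured on $(0,T)\times\cO$. Our standing assumptions are
\begin{equation}\tag{H}\label{eq:H}
\sigma(A)\subset\R\setminus\{0\},\qquad \rank(B,AB,\dots,A^KB)=N,
\end{equation}
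where the Kalman index $K$ is the least integer with this property. We write $\lambda_*=\min_{\lambda\in\sigma(A)}|\lambda|$.

Simpore \cite{S1} identified the space $\cY^-$ whose norm is measured by observation on the whole line. He also considered sets satisfying the bounded-gap condition
\begin{equation}\tag{BG}\label{eq:BG}
\cO=\bigcup_{n\in\Z}(a_n,b_n),\quad b_n<a_{n+1},\quad
\ell_\cO:=\inf_n(b_n-a_n)>0,\quad G_\cO:=\sup_n(a_{n+1}-b_n)<\infty .
\end{equation}
Set $\Tg=G_\cO/\lambda_*$. For diagonalizable $A$ with $p$ distinct eigenvalues, \cite[Theorem~2.2]{S1} states that
\begin{equation}\label{eq:old}
\|q_T\|_{\cY^-}^2\le\frac{C_{\cO,T_1}}{(T-\Tg)^{2p-1}}\int_0^T\!\!\int_\cO|B^\top q|^2\,dx\,dt,
\qquad \Tg<T\le T_1 .
\end{equation}
The optimal exponent is left open there. We determine it, and we also obtain a quantitative estimate without \eqref{eq:BG}.

\subsection{Cancellation at the corners of a gap}\label{subsec:corner}

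A narrow wave packet that crosses a nearly longest gap at the slowest speed is observed for a time close to $T-\Tg$. Geometric optics therefore suggests the exponent $1$ in \eqref{eq:old}. This prediction fails for the wave equation $u_{tt}=u_{xx}$ observed through $u_t$.

To see why, take the gap $[0,1]$ and the critical time $T=1$. The function
\[
u_t(t,x)=\one_{\{x>t\}}-\one_{\{x>1-t\}}
\]
is the velocity of a wave, and for $0<t<1$ it vanishes outside the gap. If the gap is shortened by $s$, this velocity becomes visible only in corners of total area of order $s^2$. The cost is then of order at least $s^{-2}$, although every characteristic is observed for a time at least $s$. We shall prove that, for diagonalizable systems, this is the only mechanism that raises the exponent above $1$.

\subsection{The localization constant and main contributions}

Let $\kappa(T,\cO)\in[1,\infty]$ be the best constant in
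\begin{equation}\label{eq:kappa}
\int_0^T\!\!\int_\R|B^\top q|^2\,dx\,dt\le\kappa(T,\cO)\int_0^T\!\!\int_\cO|B^\top q|^2\,dx\,dt,
\qquad q_T\in\mathcal S(\R)^N .
\end{equation}
It measures the cost of localization without reference to a norm on the state. We compare it with the density
\begin{equation}\label{eq:gamma}
\gamma(T,\cO):=\inf_{y\in\R}\frac{|\cO\cap(y,y+\lambda_*T)|}{\lambda_*T}.
\end{equation}
Under \eqref{eq:H}, we prove the following.
\begin{itemize}
\item For every measurable $\cO$ and every Jordan structure, $\kappa$ is finite if and only if $\gamma>0$. It is bounded by a constant times a power of $1/\gamma$, uniformly in $\cO$ and $T$.
\item If $A$ is diagonalizable, then $\gamma^{-1}\le\kappa\le C\gamma^{-(2K+1)}$. The exponent $2K+1$ is optimal when the speeds are commensurable.
\item If $A$ is diagonalizable and \eqref{eq:BG} holds, then as $T\downarrow\Tg$ the constant $\kappa$ is equivalent either to $\Tg/(T-\Tg)$ or to $\frac32\Tg^2/(T-\Tg)^2$. A condition on the slowest eigenspaces decides which. We also find the leading term for systems with Jordan blocks, apart from one case described in Remark~\ref{rem:scope}.
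\end{itemize}

\subsection{Related work}

The closest results are \cite{S1} and its sequel \cite{S2}. By a compactness argument on translation hulls, \cite{S2} extends observability on bounded-gap sets to all real Jordan structures and characterizes observability for Lipschitz weights. It also proves failure at $T=\Tg$, and computes the asymptotic cost, of order $(T-\Tg)^{-3}$, for a single $2\times2$ Jordan block. That exponent is a special case of Theorem~\ref{thm:critical} below. The sets in Theorem~\ref{thm:measurable} may be nowhere dense, so that their indicators dominate no nonzero nonnegative Lipschitz weight.

For waves on closed manifolds, Laurent and L\'eautaud \cite{LL} made the geometric control theorem of \cite{BLR} quantitative. They bound the cost below by the inverse of the least time spent by a ray in the observation region; our bound $\kappa\ge1/\gamma$ is the analogue. They obtain an exponential upper bound when unique continuation holds strictly before the geometric time. The example above shows that such a margin is not available here.

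For the scalar wave equation in one dimension, measurable observation or damping sets are studied in \cite{PTZ,Green}. Niu, Wang and Xiang \cite{NWX} and Huang and Xiang \cite{HX} characterize observability from measurable space-time sets on the circle and on the interval. They show that piecewise constant waves with opposite speeds can cancel on the observation set. The example of Section~\ref{subsec:corner} is an obstruction of this type, which becomes exact at the critical time.

Our proofs borrow several ideas. The exchange of the roles of $t$ and $x$ is classical in one dimension; see \cite{Zuazua}. Expressing derivatives of the state through derivatives of the observation is a form of the algebraic solvability used in \cite{ACO}. Interpolation at separated points of a measurable set is standard in sublevel set estimates \cite{CCW}. One-sided Littlewood--Paley kernels are taken from Rychkov \cite{Rychkov}, and the partition of unity in Section~\ref{sec:measurable} is that of Harvey and Polking \cite{HP}. The main new tool is Proposition~\ref{prop:trace}, which recovers time traces of the state from a measurable set with no loss of derivatives or of observation time.

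\subsection{Organization of the paper}

The theorems and their consequences for control are in Section~\ref{sec:main}. Section~\ref{sec:local} contains the local recovery estimates. We prove the upper bounds for measurable sets in Section~\ref{sec:measurable}, and those near the critical time in Section~\ref{sec:gap}. All lower bounds are in Section~\ref{sec:sharp}. Section~\ref{sec:conclusion} lists open questions, and the appendix proves two facts about polynomials.

\section{Main results}\label{sec:main}

\subsection{Spectral data and the observation space}

For $\lambda\in\sigma(A)$, let $\cE_\lambda\subset\C^N$ be the generalized eigenspace of $A^\top$, let $\mathsf P_\lambda$ be its spectral projector, and let $r_\lambda$ be the size of its largest Jordan block. For $\lambda\notin\sigma(A)$, all three are taken to be zero. Set
\[
r:=\max_\lambda r_\lambda,\qquad r_*:=\max\{r_{\lambda_*},r_{-\lambda_*}\}.
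\]
We call $(A,B)$ \emph{resonant} if
\[
B^\top\cE_{\lambda_*}\cap B^\top\cE_{-\lambda_*}\ne\{0\}.
\]
The Kalman condition implies that $B^\top v\neq0$ for every eigenvector $v$ of $A^\top$. Hence, for $m=1$, resonance means that both $\lambda_*$ and $-\lambda_*$ are eigenvalues.

For diagonalizable $A$, the space $\cY^-$ is the space $\cY_K^-$ of \cite{S1}, the completion of $\mathcal S(\R)^N$ for
\[
\|f\|_{\cY^-}^2=\sum_{k=0}^K\int_\R\min\{|\xi|^{2k},1\}\,|\Pi_k\widehat f(\xi)|^2\,d\xi .
\]
Here $\Pi_k$ is the orthogonal projector onto $\mathcal K_k\cap\mathcal K_{k-1}^\perp$, with $\mathcal K_k=\operatorname{Ran}(B,\dots,A^kB)$ and $\mathcal K_{-1}=\{0\}$. Otherwise $\cY^-$ denotes the completion $\cY^-_{K,J}$ of \cite[Section~6]{S1}. In both cases $\cY^+$ is the dual space. We use these spaces only in Corollary~\ref{cor:control}, through the following results \cite[Theorem~2.1, Lemma~4.4, Proposition~6.5]{S1}. For every $T>0$ there are $c_T,C_T>0$ such that
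\begin{equation}\label{eq:whole}
c_T\|q_T\|_{\cY^-}^2\le\int_0^T\!\!\int_\R|B^\top q|^2\,dx\,dt\le C_T\|q_T\|_{\cY^-}^2 ,
\end{equation}
and for diagonalizable $A$ one can take $c_T=c(A,B)\min\{T,T^{2K+1}\}$.

\subsection{Measurable sets and the critical time}

The first theorem makes no regularity assumption on the observation set.

\begin{theorem}\label{thm:measurable}
Assume \eqref{eq:H}. Set $\beta=2K+1$ if $A$ is diagonalizable, and $\beta=4K+2r-1$ otherwise. There is $C=C(A,B)$ such that, for every $T>0$ and every measurable $\cO\subset\R$,
\begin{equation}\label{eq:main}
\gamma(T,\cO)^{-1}\le\kappa(T,\cO)\le C\,\gamma(T,\cO)^{-\beta}.
\end{equation}
In particular, $\kappa(T,\cO)<\infty$ if and only if $\gamma(T,\cO)>0$.

If $A$ is diagonalizable and the ratios of its eigenvalues are rational, the exponent $2K+1$ is optimal. More precisely, for all $T>0$ and $\gamma\in(0,1)$, the set $\cO=\lambda_*T\,(\Z+(0,\gamma))$ has $\gamma(T,\cO)=\gamma$ and $\kappa(T,\cO)\ge c\,\gamma^{-(2K+1)}$, with $c=c(A,B)>0$.
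\end{theorem}

In the second theorem the set is fixed and the time decreases to the threshold. The symbol $\sim$ means that the quotient tends to $1$.

\begin{theorem}\label{thm:critical}
Assume \eqref{eq:H} and \eqref{eq:BG}, and let $T\downarrow\Tg$.
\begin{enumerate}
\item[(i)] If $(A,B)$ is not resonant, then
\[
\kappa(T,\cO)\sim\binom{2r_*-2}{r_*-1}^{2}\left(\frac{\Tg}{T-\Tg}\right)^{2r_*-1}.
\]
\item[(ii)] If $(A,B)$ is resonant and $r_*=1$, then
\[
\kappa(T,\cO)\sim\frac32\left(\frac{\Tg}{T-\Tg}\right)^{2}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:critical} covers every diagonalizable system, and it allows arbitrary Jordan blocks at the faster speeds. It does not cover resonant systems with $r_*\ge2$. In Theorem~\ref{thm:measurable} we do not claim optimality of $4K+2r-1$, nor of $2K+1$ for incommensurable speeds. Zero speeds must be excluded: if $A^\top v=0$ with $v\neq0$, the stationary solutions $\varphi(x)v$ show that $\kappa=\infty$ unless $\cO$ has full measure.
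\end{remark}

\subsection{Controllability consequences}

Let $\Cobs(T,\cO)$ be the best constant in the inequality
$\|q_T\|^2_{\cY^-}\le\Cobs\int_0^T\!\int_\cO|B^\top q|^2$.

\begin{corollary}\label{cor:control}
Assume \eqref{eq:H}.
\begin{enumerate}
\item[(a)] For measurable $\cO$ and $T>0$, the following are equivalent: $\gamma(T,\cO)>0$; $\Cobs(T,\cO)<\infty$; system \eqref{eq:control} is exactly controllable in $\cY^+$ in time $T$ with $L^2$ controls. If $A$ is diagonalizable, then
\[
\Cobs(T,\cO)\le C(A,B)\max\{T^{-1},T^{-(2K+1)}\}\,\gamma(T,\cO)^{-(2K+1)} .
\]
\item[(b)] Assume \eqref{eq:BG} and fix $T_1>\Tg$. On $(\Tg,T_1]$, the constant $\Cobs(T,\cO)$ is bounded above and below by positive multiples of $(T-\Tg)^{-(2r_*-1)}$ in case \textup{(i)} of Theorem~\ref{thm:critical}, and of $(T-\Tg)^{-2}$ in case \textup{(ii)}.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:whole} and density, $C_T^{-1}\kappa\le\Cobs\le c_T^{-1}\kappa$. Observability in $\cY^-$ and exact controllability in $\cY^+$ are equivalent by duality \cite[Appendix~A]{S1}. Thus (a) follows from Theorem~\ref{thm:measurable}.

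For fixed $q_T$, the integral in \eqref{eq:whole} increases with $T$. Hence $c_T$ and $C_T$ can be chosen independent of $T\in[\Tg,T_1]$. Part (b) follows from Theorem~\ref{thm:critical} near $\Tg$, and from \eqref{eq:main} away from $\Tg$, where $\gamma$ is bounded below.
\end{proof}

In particular, the optimal exponent in \eqref{eq:old} is $1$ for nonresonant pairs and $2$ for resonant pairs. It is smaller than $2p-1$ whenever $p\ge2$.

\subsection{The wave and Euler-type systems}

Two examples in \cite{S1} are
\[
A=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\quad B=e_1,
\qquad\text{and}\qquad
A=\begin{pmatrix}2&1&0\\1&2&1\\0&0&2\end{pmatrix},\quad B=e_3 .
\]
The first is the wave equation, which is resonant with $K=1$. The second has speeds $1,2,3$ and is nonresonant with $K=2$. Estimate \eqref{eq:old} gives the exponents $3$ and $5$, whereas the exact ones are $2$ and $1$. Among all measurable sets of density $\gamma$, the largest localization constants have orders $\gamma^{-3}$ and $\gamma^{-5}$.

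\section{Local recovery of the state modulo polynomials}\label{sec:local}

\subsection{Normalization and propagation formulas}

Replacing $q(t,x)$ by $q(Tt,\lambda_*Tx)$ changes $A$ into $A/\lambda_*$ and $\cO$ into $\cO/(\lambda_*T)$. It preserves $\kappa$, $\gamma$, $K$, the Jordan structure and resonance. In the proofs we therefore assume
\[
T=\lambda_*=1 .
\]
Since $A$ and $B$ are real, allowing complex data does not change $\kappa$. A \emph{solution} means a smooth $\C^N$-valued solution of $q_t+A^\top q_x=0$ on $\R^2$. We write $F=B^\top q$ and $q_\lambda=\mathsf P_\lambda q$, and $\|\cdot\|_X$ is the norm of $L^2(X)$. Unless stated otherwise, constants depend only on $(A,B)$.

Along a characteristic of speed $\lambda$, the component $q_\lambda$ is a polynomial in time:
\begin{equation}\label{eq:char}
q_\lambda(t,y+\lambda t)=\sum_{j<r_\lambda}\frac{(-t)^j}{j!}(A^\top-\lambda)^j\,\partial_x^jq_\lambda(0,y).
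\end{equation}
With $M=(A^\top)^{-1}$, the system also reads $q_x=-Mq_t$. Hence $q(\cdot,x+z)=S_z\,q(\cdot,x)$, where
\[
(S_zf)(t)=\sum_\lambda\sum_{j<r_\lambda}\frac{(-z)^j}{j!}(M-\lambda^{-1})^j\,\mathsf P_\lambda f^{(j)}(t-z/\lambda).
\]
The operator $S_z$ is convolution with a distribution supported in $[-|z|,|z|]$. Its symbol satisfies
\begin{equation}\label{eq:symbol}
\|e^{-i\tau zM}\|\le C(1+|\tau z|)^{r-1}.
\end{equation}

We have $\partial_t^{K-k}\partial_x^kF=B^\top(-A^\top)^{K-k}\partial_x^Kq$. By the Kalman condition, these quantities, for $0\le k\le K$, determine $\partial_x^Kq$ linearly. Since $\partial_t^Kq=(-A^\top)^K\partial_x^Kq$, there are constant matrices $L_k$ such that every solution satisfies
\begin{equation}\label{eq:kalman}
\partial_t^Kq=\sum_{k=0}^KL_k\,\partial_t^{K-k}\partial_x^kF .
\end{equation}
On a measurable set the derivatives in $x$ are not directly available. The next lemma, proved in Appendix~\ref{app}, replaces them by averages. Its remainder is bounded independently of the density of the set.

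\begin{lemma}\label{lem:interp}
Let $Q$ be a bounded interval, and let $E\subset Q$ be measurable with $|E|\ge\theta|Q|>0$. Let $x_0\in\overline Q$ and $0\le k\le n$. There are a function $\omega$ on $E$ with $|\omega|\le C_n\theta^{-n}|E|^{-1}$ and a signed measure $\nu$ on $\overline Q$ of total variation at most $1$ such that
\[
|Q|^ku^{(k)}(x_0)=\int_E\omega u\,dx+|Q|^{n+1}\int u^{(n+1)}\,d\nu\qquad\text{for all }u\in C^{n+1}(\overline Q).
\]
\end{lemma}

For a polynomial $P$ of degree at most $n$ and $E\subset(0,1)$, this gives the Remez-type inequality $\sup_{[0,1]}|P|^2\le C|E|^{-2n-1}\|P\|_E^2$. We combine it with \eqref{eq:char}. If each characteristic $x=y+\lambda t$ with $y\in Y$ spends a time at least $d$ in a set $X\subset(0,1)\times\R$, then
\begin{equation}\label{eq:remez}
\int_Y\sup_{0\le t\le1}|q_\lambda(t,y+\lambda t)|^2\,dy\le C\,d^{\,1-2r_\lambda}\|q\|_X^2 .
\end{equation}

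\subsection{Recovery of time traces}

Let $\cP$ be the space of $\C^N$-valued polynomials of one variable and of degree less than $K$, with $\cP=\{0\}$ if $K=0$. For a bounded interval $J$, set
\[
\osc_Jf:=\min_{P\in\cP}\|f-P\|_J .
\]
For a test function $\chi$ and $h>0$, define the time average
\[
(\chi\star_hf)(t):=\int\chi(s)f(t+hs)\,ds,\qquad\text{so that}\qquad h\partial_t(\chi\star_hf)=-\chi'\star_hf .
\]
We fix $\phi\in C_c^\infty(\frac18,\frac14)$ with $\int\phi=1$ and $\int s^k\phi(s)\,ds=0$ for $1\le k\le K$. Then $\phi\star_hP=P$ for $P\in\cP$.

\begin{proposition}\label{prop:trace}
There is $\eta_0\in(0,\frac1{16}]$ with the following property. Let $0<\eta\le\eta_0$, let $J$ and $Q$ be bounded intervals with $|Q|=\eta|J|$, let $E\subset Q$ be measurable, and let $0<\theta\le1$. Then there is a measurable set $E_\theta\subset E$ with $|E\setminus E_\theta|\le\theta|Q|$ such that every solution satisfies
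\begin{equation}\label{eq:trace}
\int_{E_\theta}\big(\osc_Jq(\cdot,x)\big)^2\,dx\le C(\eta\theta)^{-2K}\|F\|^2_{J\times E}.
\end{equation}
If $E=Q$, one can take $E_\theta=Q$.
\end{proposition}

\begin{proof}
If $K=0$, then $B^\top$ is injective and we take $E_\theta=E$. Let $K\ge1$. By translation and dilation of $(t,x)$ we may assume $J=(0,1)$. In this proof, $C$ is independent of $\eta\le\frac1{16}$.

\medskip\noindent\emph{Step 1. Points of good density at all scales.}
For $j\ge0$, let $Q_j(x)$ be the dyadic subinterval of $Q$ of length $2^{-j}\eta$ that contains $x$. Define
\[
E_\theta:=\{x\in E:\ |E\cap Q_j(x)|\ge\theta|Q_j(x)|\text{ for all }j\ge0\}.
\]
The maximal dyadic intervals in which $E$ has density less than $\theta$ are disjoint and cover $E\setminus E_\theta$. Hence $|E\setminus E_\theta|\le\theta|Q|$.

Fix $x_0\in E_\theta$ and put $f=q(\cdot,x_0)$ and $E_j=E\cap Q_j(x_0)$. Let $P\in\cP$ attain $\osc_Jf$. Set $f_0=(f-P)\one_J$ and $F_0(t,x)=\one_J(t)F(t,x)$. With the Fourier transform taken in time, set
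\[
\mathsf a_j(\tau,x_0):=\Big(\frac1{|E_j|}\int_{E_j}|\widehat{F_0}(\tau,x)|^2\,dx\Big)^{1/2}.
\]

\medskip\noindent\emph{Step 2. Reconstruction at one scale.}
The moments of $2\phi(2s)-\phi(s)$ of orders $0,\dots,K$ vanish. This function is therefore $\psi^{(K)}$ for some $\psi\in C_c^\infty(\frac1{16},\frac14)$ with $\int\psi=0$. Telescoping gives
\begin{equation}\label{eq:LP}
f-\phi\star_1f=\sum_{j\ge0}\psi^{(K)}\star_{2^{-j}}f ,
\end{equation}
with locally uniform convergence.

Let $\chi\in\{\phi,\psi\}$, $h=2^{-j}$ and $u_k=\chi^{(K-k)}\star_hF$. By \eqref{eq:kalman}, we have $\chi^{(K)}\star_hf=\sum_k(-1)^kL_k(h\partial_x)^ku_k(\cdot,x_0)$. Moreover,
\[
(h\partial_x)^{K+1}u_k(\cdot,x)=B^\top M^{K+1}S_{x-x_0}\big(\chi^{(2K+1-k)}\star_hf\big).
\]
We apply Lemma~\ref{lem:interp} with $n=K$ on $Q_j(x_0)$, which has length $\eta h$. This gives
\begin{equation}\label{eq:scale}
\begin{split}
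\chi^{(K)}\star_hf=\sum_{k=0}^K(-1)^kL_k\Big[&\eta^{-k}\int_{E_j}\omega_{jk}(x)\,\chi^{(K-k)}\star_hF(\cdot,x)\,dx\\
&+\eta^{K+1-k}B^\top M^{K+1}\int S_{x-x_0}\big(\chi^{(2K+1-k)}\star_hf\big)\,d\nu_{jk}(x)\Big].
\end{split}
\end{equation}
Here $|x-x_0|\le h/16$. At a time $t\in(0,\frac23)$, the right-hand side thus involves $F$ and $f$ only at times in $(t,t+\frac5{16})\subset J$. Its second line vanishes when $f$ is replaced by $P$. For such $t$ we may therefore replace $F$ by $F_0$ and $f$ by $f_0$.

Call the resulting right-hand side $g_j^\chi\in L^2(\R)$. The function $\widehat\chi$ is a Schwartz function, and $\widehat\psi(0)=0$. By \eqref{eq:symbol} and the bounds on $\omega_{jk}$ and $\nu_{jk}$,
\begin{equation}\label{eq:g}
|\widehat{g_j^\chi}(\tau)|\le C\,\mathfrak m_\chi(2^{-j}\tau)\Big((\eta\theta)^{-K}\mathsf a_j(\tau,x_0)+\eta|\widehat{f_0}(\tau)|\Big),
\qquad \mathfrak m_\phi=1,\quad \mathfrak m_\psi(\tau)=\frac{|\tau|}{1+\tau^2}.
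\end{equation}

\medskip\noindent\emph{Step 3. Summation and absorption.}
Set
\[
\Phi(x_0):=\int_\R\Big(\mathsf a_0(\tau,x_0)^2+\sum_{j\ge0}\mathfrak m_\psi(2^{-j}\tau)\,\mathsf a_j(\tau,x_0)^2\Big)d\tau .
\]
The sum $\sum_j\mathfrak m_\psi(2^{-j}\tau)$ is bounded uniformly in $\tau$. We use \eqref{eq:g} for $\chi=\psi$ and all $j$, and for $\chi=\phi$ and $j=0$. By \eqref{eq:LP}, the Cauchy--Schwarz inequality in $j$ and Plancherel's theorem,
\[
\|f-\phi\star_1f\|_{(0,2/3)}+\|(\phi\star_1f)^{(K)}\|_{(0,2/3)}\le C(\eta\theta)^{-K}\Phi(x_0)^{1/2}+C\eta\osc_Jf .
\]
By Taylor's formula, the left-hand side controls $\osc_{(0,2/3)}f$. The same argument with the kernels $\phi(-s)$ and $\psi(-s)$ gives the same bound for $\osc_{(1/3,1)}f$. Comparing the two best polynomials on $(\frac13,\frac23)$, we get
\[
\osc_Jf\le C\big(\osc_{(0,2/3)}f+\osc_{(1/3,1)}f\big)\le C(\eta\theta)^{-K}\Phi(x_0)^{1/2}+C\eta\osc_Jf .
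\]
We choose $\eta_0$ so that $C\eta_0\le\frac12$, and absorb the last term.

Finally, summation over the dyadic intervals of generation $j$ gives $\int_{E_\theta}\mathsf a_j(\tau,x_0)^2\,dx_0\le\int_E|\widehat{F_0}(\tau,x)|^2\,dx$. Hence $\int_{E_\theta}\Phi\le C\|F\|^2_{J\times E}$, and \eqref{eq:trace} follows.
\end{proof}

\subsection{Recovery on a rectangle}

Let $\cZ$ be the space of polynomial solutions $P(t,x)$ of degree less than $K$ such that $B^\top P=0$. The following estimate is of Korn--Ne\v cas type; compare \cite{Necas}. It holds up to the corners of the rectangle.

\begin{corollary}\label{cor:rect}
Let $R=(0,1)\times Q$ with $|Q|=\eta\le\eta_0$. For every solution $q$ there is $P\in\cZ$ such that $\|q-P\|_R\le C_\eta\|F\|_R$.
\end{corollary}

\begin{proof}
Fix $x_0\in Q$. There is a polynomial solution $P(\cdot,x)=S_{x-x_0}P_0$, with $P_0\in\cP$, such that the functions
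\[
u_k(x):=\int\phi(t)\,\partial_t^k(q-P)(t,x)\,dt
\]
vanish at $x_0$ for $k<K$. Indeed, $\int\phi P_0^{(k)}=P_0^{(k)}(0)$ can be prescribed for $k<K$. We have $u_k'=-Mu_{k+1}$ and $|u_K(x)|\le C\osc_{(0,1)}q(\cdot,x)$. Proposition~\ref{prop:trace}, with $E=Q$ and $\theta=1$, and repeated integration give $\|u_k\|_Q\le C_\eta\|F\|_R$ for $k\le K$. Since
\[
\|f\|_{(0,1)}\le C\Big(\osc_{(0,1)}f+\sum_{k<K}\Big|\int\phi f^{(k)}\Big|\Big),
\]
it follows that $\|q-P\|_R\le C_\eta\|F\|_R$, and then $\|B^\top P\|_R\le C_\eta\|F\|_R$. The polynomial solutions of degree less than $K$ form a finite-dimensional space, on which $P\mapsto B^\top P$ has kernel $\cZ$. Thus $P$ is within $C_\eta\|F\|_R$ of $\cZ$ in $L^2(R)$. By translation invariance, the constants do not depend on the position of $Q$.
\end{proof}

\section{Localized observability from measurable sets}\label{sec:measurable}

In this section we prove the upper bound in \eqref{eq:main}. Let $\gamma=\gamma(1,\cO)>0$, let $q$ have Schwartz data, and set
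\[
W(x):=\osc_{(0,1)}q(\cdot,x),\qquad O(q):=\|F\|^2_{(0,1)\times\cO}.
\]
Proposition~\ref{prop:trace} is used with $\eta=\eta_0$.

\subsection{Removal of the polynomial part}

\begin{lemma}\label{lem:reduction}
One has $\|F\|^2_{(0,1)\times\R}\le C\gamma^{-(2K+1)}O(q)+C\|W\|_\R^2$.
\end{lemma}

\begin{proof}
Let $u=\phi\star_1F$, let $0<t<\frac23$, and let $I$ be a unit interval. For $j\ge K$,
\[
|\partial_x^ju(t,x)|=|B^\top M^j(\phi^{(j)}\star_1q)(t,x)|\le C_jW(x).
\]
The cases $j=K+1$ and $j=K+2$ give $\sup_I|\partial_x^{K+1}u(t,\cdot)|\le C\|W\|_I$. By Lemma~\ref{lem:interp} with $k=0$ and $n=K$,
\[
\sup_I|u(t,\cdot)|^2\le C\gamma^{-(2K+1)}\|u(t,\cdot)\|^2_{\cO\cap I}+C\|W\|_I^2 .
\]
We integrate in $t$ and sum over $I=(n,n+1)$. To conclude, we use the two inequalities
\[
\|u(\cdot,x)\|_{(0,2/3)}\le C\|F(\cdot,x)\|_{(0,1)},\qquad
\|F(\cdot,x)\|_{(0,1)}\le C\|u(\cdot,x)\|_{(0,2/3)}+CW(x).
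\]
The first is Young's inequality. The second holds because $F(\cdot,x)$ is within $CW(x)$ of a polynomial of degree less than $K$, which is left unchanged by $\phi\star_1$.
\end{proof}

Since $\beta\ge2K+1$, it remains to prove
\begin{equation}\label{eq:goal}
\|W\|_\R^2\le C\gamma^{-\beta}O(q).
\end{equation}

\subsection{Arbitrary Jordan structure}

\begin{proposition}\label{prop:jordan}
One has $\|W\|_\R^2\le C\gamma^{-(4K+2r-1)}O(q)$.
\end{proposition}

\begin{proof}
Partition $\R$ into intervals $Q$ of length $\eta_0$. Apply Proposition~\ref{prop:trace} to each $\cO\cap Q$ with $J=(0,1)$ and $\theta=\gamma/4$, and let $E'$ be the union of the sets obtained. Then $|E'\cap I|\ge\gamma/2$ for every unit interval $I$, and $\|W\|_{E'}^2\le C\gamma^{-2K}O(q)$.

Let $h=\gamma/4$ and consider the solutions $w_1=q-\phi\star_hq$ and $w_2=\phi^{(K)}\star_hq$. Both operations annihilate $\cP$, so $\|w_i(\cdot,x)\|_{(0,1-h)}\le CW(x)$. Every characteristic of speed $\lambda$ spends a time at least $\gamma/(4|\lambda|)$ in $(0,1-h)\times E'$. By \eqref{eq:remez},
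\[
\|w_i\|^2_{(0,1)\times\R}\le C\gamma^{1-2r}\gamma^{-2K}O(q),\qquad i=1,2 .
\]
Taylor's formula for $\phi\star_hq$ gives $W(x)\le\|w_1(\cdot,x)\|_{(0,1)}+Ch^{-K}\|w_2(\cdot,x)\|_{(0,1)}$, and the result follows.
\end{proof}

This proves \eqref{eq:goal} when $A$ is not diagonalizable, and also when $K=0$.

\subsection{The diagonalizable case}

The factor $h^{-K}$ was lost above because a characteristic may meet $\cO$ only at times very close to $0$ or $1$. In that situation, however, $\cO$ has a larger density on a shorter interval. We exploit this by using rectangles that shrink toward $t=0$ and $t=1$.

\begin{proposition}\label{prop:diag}
If $A$ is diagonalizable and $K\ge1$, then $\|W\|_\R^2\le C\gamma^{-(2K+1)}O(q)$.
\end{proposition}

\begin{proof}
\emph{Step 1. Thinning the set.}
In each $\cO\cap[n,n+1]$, keep the leftmost portion of measure $\gamma$ and the rightmost portion of measure $\gamma$. Let $E$ be the union of these portions. A unit interval $I$ is split by an integer into two pieces $I'$, and each satisfies $|E\cap I'|\ge\min\{\gamma,|\cO\cap I'|\}$. Hence
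\begin{equation}\label{eq:thin}
\gamma\le|E\cap I|\le4\gamma\qquad\text{for every unit interval }I .
\end{equation}

\medskip\noindent\emph{Step 2. The estimate in one box.}
A \emph{box} of size $h_R=h\in\{\frac12,\frac14,\dots\}$ is a rectangle $R=J\times Q$, where
\[
J=(\tfrac h4,\tfrac{5h}4)\ \text{ or }\ J=1-(\tfrac h4,\tfrac{5h}4),\qquad Q=[k\eta_0h,(k+1)\eta_0h),\quad k\in\Z .
\]
The boxes lie in $(0,1)\times\R$ and have bounded overlap. Let $J'$ be the closed middle half of $J$. The intervals $J'$ cover $(0,1)$. Put
\[
\mu_R:=|E\cap Q|,\qquad \eps_R:=\|F\|_{J\times(E\cap Q)}.
\]
If $\mu_R>0$, apply Proposition~\ref{prop:trace} to $E\cap Q$ with $\theta=\mu_R/(2|Q|)$. The resulting set has measure at least $\mu_R/2$, so there is $x_R\in Q$ with
$\osc_Jq(\cdot,x_R)\le Ch^K\mu_R^{-K-1/2}\eps_R$. If $\mu_R=0$, choose any $x_R\in Q$.

Fix $\lambda\in\sigma(A)$ and write $q_\lambda(t,x)=f(x-\lambda t)$. Define the intervals $Y_R=x_R-\lambda J$ and $Y_R'=Q-\lambda J'$. Then
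\begin{equation}\label{eq:box}
\osc_{Y_R}f\le Ch_R^K\mu_R^{-K-1/2}\eps_R\qquad\text{if }\mu_R>0 .
\end{equation}
The interval $Y_R'$ lies in $Y_R$, at distance at least $|\lambda|h/4-\eta_0h\ge h/8$ from its endpoints. For each size $h$, a point belongs to at most $C_1$ of the intervals $Y_R$, where $C_1=C_1(A,B)$.

\medskip\noindent\emph{Step 3. Selection of boxes.}
Let $\alpha=1/(4K+4)$, and fix $c_0>0$ with $c_0C_1\sum_{j\ge1}2^{-j\alpha}<1$. Call a box \emph{heavy} if $\mu_R\ge c_0\gamma h_R^\alpha$. For any $y$, the segment $y+\lambda(0,1)$ is covered by the bases $Q$ of the boxes with $y\in Y_R'$. By \eqref{eq:thin}, the sum of $\mu_R$ over these boxes is at least $\gamma$. By the choice of $c_0$, one of them is heavy.

Fix $x\in\R$ and let $U=x-\lambda(0,1)$. Let $\mathcal H$ be the family of heavy boxes for which $Y_R'$ meets $U$. The corresponding intervals $Y_R'$ cover $U$, and the bases of these boxes lie in $(x-C_2,x+C_2)$ for some $C_2=C_2(A,B)$. The family is finite, because $\mu_R\le\eta_0h_R$ bounds the size of a heavy box from below. By \eqref{eq:thin}, the sum of $\mu_R$ over the boxes of $\mathcal H$ of a given size is at most $C\gamma$. Therefore
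\begin{equation}\label{eq:sum}
\sum_{R\in\mathcal H}h_R\,\mu_R^{-(2K+1)}\le\sum_hh\,(c_0\gamma h^\alpha)^{-(2K+2)}\,C\gamma
\le C\gamma^{-(2K+1)}\sum_hh^{1/2}\le C\gamma^{-(2K+1)} .
\end{equation}

\medskip\noindent\emph{Step 4. Patching.}
List $\mathcal H$ as $R_1,R_2,\dots$ in order of nonincreasing sizes $h_i$. Choose $\vartheta_i\in C_c^\infty(Y_{R_i};[0,1])$ equal to $1$ on $Y'_{R_i}$, with $|\vartheta_i^{(k)}|\le Ch_i^{-k}$ for $k\le K$. As in \cite{HP}, set $\zeta_i=\vartheta_i\prod_{l<i}(1-\vartheta_l)$. Then $\sum_i\zeta_i=1$ on $U$. Leibniz' rule and the bounded overlap at each size give
\[
|\zeta_i^{(k)}|\le C\Big(\sum_{l\le i}h_l^{-1}\one_{Y_{R_l}}\Big)^k\le Ch_i^{-k},\qquad 1\le k\le K .
\]

Let $g\in L^2(U;\C^N)$ have norm $1$ and be orthogonal to $\cP$, and extend it by zero. Then $g=H^{(K)}$, where $H$ vanishes outside $U$ and $\|H\|_{C^{K-1}(\R)}\le C$. Hence $g=\sum_ig_i$ with $g_i=(\zeta_iH)^{(K)}$. Each $g_i$ is supported in $Y_{R_i}$ and orthogonal to $\cP$. Since $K\ge1$, we also have $\|g_i\|_\R\le1+Ch_i^{1/2-K}\le Ch_i^{1/2-K}$. By \eqref{eq:box} and \eqref{eq:sum},
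\[
|\langle f,g\rangle|\le\sum_i\|g_i\|_\R\osc_{Y_{R_i}}f
\le C\sum_{R\in\mathcal H}h_R^{1/2}\mu_R^{-K-1/2}\eps_R
\le C\gamma^{-K-1/2}\Big(\sum_{R\in\mathcal H}\eps_R^2\Big)^{1/2}.
\]
The supremum of the left-hand side over $g$ is $\osc_Uf=|\lambda|^{1/2}\osc_{(0,1)}q_\lambda(\cdot,x)$. Summing over $\lambda$ and using the bounded overlap of the boxes, we obtain
\[
W(x)^2\le C\gamma^{-(2K+1)}\|F\|^2_{(0,1)\times(\cO\cap(x-C_2,x+C_2))}.
\]
Integration in $x$ completes the proof.
\end{proof}

Thus \eqref{eq:goal} holds in all cases, and the upper bound in \eqref{eq:main} is proved.

\section{The cost near the critical time}\label{sec:gap}

\subsection{A single gap}

Fix $0<\eta\le\eta_0$. In this subsection constants may depend on $\eta$. For $0<s<1$, consider a gap and the two adjacent rectangles
\[
\Gamma=(0,1)\times(0,1-s),\qquad R^0=(0,1)\times(-\eta,0),\qquad R^1=(0,1)\times(1-s,1-s+\eta).
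\]
Let $\kappa_\eta(s)$ be the best constant such that $\|F\|^2_\Gamma\le\kappa_\eta(s)\|F\|^2_{R^0\cup R^1}$ for all solutions.

A slowest characteristic that crosses the whole gap is observed only at the beginning and at the end of the time interval. This leads to the following extremal problem, solved in Appendix~\ref{app}.

\begin{lemma}\label{lem:legendre}
Let $\Lambda_n(s)$ be the supremum of $\|P\|^2_{(0,1)}/\|P\|^2_{(0,a)\cup(1-b,1)}$ over nonzero polynomials of degree at most $n$ and over $a,b\ge0$ with $a+b=s$. Then $\Lambda_n(s)\sim\binom{2n}{n}^2s^{-(2n+1)}$ as $s\to0$. The same holds if the supremum is restricted to $b=0$.
\end{lemma}

\begin{proposition}\label{prop:gap}
The function $\kappa_\eta$ is bounded on $[s_0,1)$ for every $s_0>0$. As $s\to0$,
\[
\kappa_\eta(s)\le(1+o(1))\,\Lambda_{r_*-1}(s)\quad\text{in case \textup{(i)}},\qquad
\kappa_\eta(s)\le(1+o(1))\,\tfrac32s^{-2}\quad\text{in case \textup{(ii)}}
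\]
of Theorem~\ref{thm:critical}.
\end{proposition}

\begin{proof}
Let $\eps=\|F\|_{R^0\cup R^1}$. By Corollary~\ref{cor:rect}, there are $P^0,P^1\in\cZ$ with $\|q-P^i\|_{R^i}\le C\eps$. Set $q^i=q-P^i$ and $D=P^1-P^0$, so that
\[
F=B^\top q^0=B^\top q^1,\qquad D=q^0-q^1 .
\]
For a polynomial, $O(\eps)$ means that its coefficients are bounded by $C\eps$. We call a speed $\lambda$ \emph{fast} if $|\lambda|>1$, and use the subscripts $\pm$ for the slow speeds $\pm1$.

\medskip\noindent\emph{Step 1. Speeds that cross the gap with a margin.}
Suppose that $|\lambda|-(1-s)\ge d>0$. In this step, constants may depend on $d$. During $0<t<1$, a characteristic of speed $\lambda$ sweeps an interval of length $|\lambda|$. If the left endpoint of that interval lies in $(-\frac{2d}3,-\frac d3)$, the characteristic spends a time at least $\min\{\frac d3,\eta\}/|\lambda|$ in each of $R^0$ and $R^1$. We apply \eqref{eq:remez} to $q^0$ and to $q^1$ on this family, which does not depend on $s$. This gives $D_\lambda=O(\eps)$.

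Let $Y_\lambda$ be the family of characteristics of speed $\lambda$ that meet $\Omega=(0,1)\times(-\frac\eta2,1-s+\frac\eta2)$. Each of them spends a time at least $\min\{d,\eta\}/(2|\lambda|)$ in one of $R^0$ and $R^1$. By \eqref{eq:remez} and the bound on $D_\lambda$,
\begin{equation}\label{eq:fast}
\int_{Y_\lambda}\sup_{0\le t\le1}|q^i_\lambda(t,y+\lambda t)|^2\,dy\le C\eps^2,\qquad i=0,1 .
\end{equation}
If $s\ge s_0$, this applies to all speeds with $d=s_0$, which proves the first assertion. For every $s$, it applies to the fast speeds with $d=|\lambda|-1$.

\medskip\noindent\emph{Step 2. The slow part of the jump.}
Since $B^\top D=0$, Step~1 gives $B^\top D_++B^\top D_-=O(\eps)$. We claim that there is $w\in\C^m$ such that
\begin{equation}\label{eq:jump}
B^\top D_\pm=\pm w+O(\eps),\qquad\text{with }w=0\text{ in case (i)}.
\end{equation}
In case (i), this holds because the sum $B^\top\cE_1+B^\top\cE_{-1}$ is direct. In case (ii), $D_\pm$ is a function of $x\mp t$. Applying $\partial_x-\partial_t$, which annihilates $D_-$, we get $\partial_xB^\top D_+=O(\eps)$. Then \eqref{eq:jump} holds with $w=B^\top D_+(0,0)$.

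\medskip\noindent\emph{Step 3. The four corners.}
Let $\delta=\sqrt s$, and assume $\delta<\eta/4$. We label the slow characteristics by the left endpoint $y$ of the interval they sweep. They are thus the lines $x=y+t$ and $x=y+1-t$. Let $\Sigma_\pm\subset(0,1)\times\R$ be the band formed by those of speed $\pm1$ with $|y|<\delta$. Such a characteristic lies in $R^0$ for a time $a=\max\{-y,0\}$ and in $R^1$ for a time $b=\max\{s+y,0\}$. These two periods are at opposite ends of $(0,1)$, and $a+b\ge s$.

The four corner sets $\Sigma_\pm\cap R^i$ are disjoint and contained in $\Omega$, and each extends over a time at most $2\delta$. By \eqref{eq:fast}, the fast components of $q^i$ have norm at most $C\delta^{1/2}\eps$ on them. A characteristic of the opposite speed $\mp1$ through a point of $\Sigma_\pm\cap R^i$ spends a time at least $\eta/2$ in $R^i$. By \eqref{eq:remez}, the component $q^i_\mp$ also has norm at most $C\delta^{1/2}\eps$ on $\Sigma_\pm\cap R^i$.

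Set $V_\pm=B^\top q^0_\pm$. By \eqref{eq:jump}, we have $B^\top q^1_\pm=V_\pm\mp w+O(\eps)$. The preceding bounds and the triangle inequality on the union of the four corners yield
\begin{equation}\label{eq:corners}
\sum_\pm\Big(\|V_\pm\|^2_{\Sigma_\pm\cap R^0}+\|V_\pm\mp w\|^2_{\Sigma_\pm\cap R^1}\Big)\le(1+C\delta^{1/2})\,\eps^2 .
\end{equation}
By \eqref{eq:fast}, we also have
\begin{equation}\label{eq:slow}
\|F\|_\Gamma\le\|V_++V_-\|_\Gamma+C\eps .
\end{equation}

\medskip\noindent\emph{Step 4. Case \textup{(i)}.}
Here $w=0$. Along its characteristics, each component of $V_\pm$ is a polynomial of degree less than $r_*$. By \eqref{eq:corners},
\[
\sum_\pm\|V_\pm\|^2_{\Sigma_\pm}\le(1+C\delta^{1/2})\,\Lambda_{r_*-1}(s)\,\eps^2 .
\]
A slow characteristic spends a time at most $2\delta$ in $\Sigma_+\cap\Sigma_-$, so $\|V_\pm\|^2_{\Sigma_+\cap\Sigma_-}\le C\delta\|V_\pm\|^2_{\Sigma_\pm}$. It follows that
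\[
\|V_+\one_{\Sigma_+}+V_-\one_{\Sigma_-}\|_\Gamma^2\le(1+C\delta^{1/2})\,\Lambda_{r_*-1}(s)\,\eps^2 .
\]
A slow characteristic that meets $\Gamma$ and has $|y|\ge\delta$ spends a time at least $\delta$ in $R^0$ or in $R^1$. By \eqref{eq:remez} and \eqref{eq:jump}, we get $\|V_\pm\|^2_{\Gamma\setminus\Sigma_\pm}\le C\delta^{1-2r_*}\eps^2$. Since $\delta^{1-2r_*}=o(\Lambda_{r_*-1}(s))$, the claim follows from \eqref{eq:slow}.

\medskip\noindent\emph{Step 5. Case \textup{(ii)}.}
Now $V_\pm$ is constant along its characteristics. For $-s<y<0$ we have $a+b=s$, and $a|V|^2+b|V\mp w|^2\ge\frac{ab}s|w|^2$ for every $V\in\C^m$. Since $\int_{-s}^0\frac{ab}{s}\,dy=\frac{s^2}6$, estimate \eqref{eq:corners} gives
\begin{equation}\label{eq:w}
\tfrac13s^2|w|^2\le(1+C\delta^{1/2})\,\eps^2 .
\end{equation}
A slow characteristic that meets $\Gamma$ spends a time at least $s/2$ in $R^0$ if $y\le-s/2$, and in $R^1$ if $y>-s/2$. By \eqref{eq:remez} and \eqref{eq:jump},
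\[
\big\|V_++V_--w\big(\one_{\{x>t-s/2\}}-\one_{\{x>1-t-s/2\}}\big)\big\|_\Gamma\le Cs^{-1/2}\eps .
\]
The two indicators differ on a set of area $\int_0^1|2t-1|\,dt=\frac12$. By \eqref{eq:slow}, we obtain $\|F\|_\Gamma\le|w|/\sqrt2+Cs^{-1/2}\eps$. Together with \eqref{eq:w}, this proves the claim.
\end{proof}

\subsection{Recombination}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:critical}]
Let $\Tg<T\le2\Tg$ in the original variables. After normalization, the $n$-th gap has length $1-s_n$, where
\begin{equation}\label{eq:sn}
\inf_ns_n=\frac{T-\Tg}{T}.
\end{equation}
The components of $\cO$ have normalized length at least $\ell_\cO/(2G_\cO)$. Take $\eta=\min\{\eta_0,\ell_\cO/(4G_\cO)\}$, which does not depend on $T$. The rectangles of width $\eta$ adjacent to the gaps are then pairwise disjoint and contained in $(0,1)\times\cO$. Summation over the gaps gives
\[
\kappa(T,\cO)\le1+\sup_n\kappa_\eta(s_n).
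\]
For any fixed $s_0>0$, the gaps with $s_n\ge s_0$ contribute a bounded amount. To the others we apply the asymptotic bounds of Proposition~\ref{prop:gap} and Lemma~\ref{lem:legendre}, together with \eqref{eq:sn}. Letting first $T\downarrow\Tg$ and then $s_0\to0$, we obtain the stated upper bounds.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We keep the normalization $T=\lambda_*=1$. The lower bounds come from wave packets, time-harmonic solutions, and the fronts of Section~\ref{subsec:corner}.

\begin{lemma}\label{lem:packet}
Suppose that $\kappa=\kappa(1,\cO)$ is finite. For every $\lambda\in\sigma(A)$, every $y\in\R$ and every scalar polynomial $P(t)=\sum_{j<r_\lambda}P_jt^j$,
\[
\int_0^1|P(t)|^2\,dt\le\kappa\int_0^1|P(t)|^2\,\one_\cO(y+\lambda t)\,dt .
\]
\end{lemma}

\begin{proof}
Choose $z\in\cE_\lambda$ with $v:=(A^\top-\lambda)^{r_\lambda-1}z\ne0$. Then $v$ is an eigenvector, so $B^\top v\neq0$. For $\varphi\in C_c^\infty(\R)$, take
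\[
q(0,x)=e^{i\xi x}\varphi(x)\sum_{j<r_\lambda}j!\,P_j\,(-i\xi)^{-j}(A^\top-\lambda)^{r_\lambda-1-j}z .
\]
By \eqref{eq:char}, $q(t,y+\lambda t)=e^{i\xi y}\varphi(y)P(t)v+O(1/\xi)$ uniformly for $0\le t\le1$, and the error vanishes for $y$ outside the support of $\varphi$. Letting $\xi\to\infty$ in \eqref{eq:kappa} gives the stated inequality integrated against $|\varphi(y)|^2\,dy$. Its right-hand side is continuous in $y$, and $\varphi$ is arbitrary.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:measurable}]
Lemma~\ref{lem:packet} with $P=1$ and $|\lambda|=1$ gives $\kappa\ge1/\gamma$. This also proves the optimality statement when $K=0$.

Let $K\ge1$, and let $A$ be diagonalizable with rational ratios of eigenvalues. Since $\lambda_*=1$, the eigenvalues are rational, so $e^{-i\tau_0M}=I$ for some $\tau_0>0$. By minimality of $K$, there is $z\ne0$ with $B^\top(A^\top)^kz=0$ for $0\le k<K$. Then $v=(A^\top)^{K-1}z$ satisfies $B^\top M^kv=0$ for $0\le k<K$. Consider the solution
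\[
q(t,x)=e^{i\tau_0t}e^{-i\tau_0xM}v .
\]
The function $|F|$ is independent of $t$, is $1$-periodic in $x$, and is at most $C|x|^K$. It is not identically zero by \eqref{eq:kalman}. Hence $\int_0^\gamma|F|^2\,dx\le C\gamma^{2K+1}\int_0^1|F|^2\,dx$.

Multiply $q(0,\cdot)$ by a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-n,n]$ and supported in $[-n-1,n+1]$. For $0<t<1$, the new solution is bounded uniformly in $n$, equals $q$ for $|x|<n-C$, and vanishes for $|x|>n+C$. We insert it in \eqref{eq:kappa} with $\cO=\Z+(0,\gamma)$, divide by $n$, and let $n\to\infty$. This gives $\kappa\ge c\gamma^{-(2K+1)}$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:critical}]
Enlarging $\cO$ can only decrease $\kappa$. By \eqref{eq:sn} and translation invariance, it suffices to treat $\cO=\R\setminus[0,1-s]$ and to prove that, as $s\to0$,
\[
\kappa\ge(1-o(1))\binom{2r_*-2}{r_*-1}^2s^{1-2r_*}\ \text{ in case (i)},\qquad
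\kappa\ge(1-o(1))\,\tfrac32s^{-2}\ \text{ in case (ii)}.
\]

In case (i), choose $\lambda\in\{1,-1\}$ with $r_\lambda=r_*$. The corresponding characteristic $x=t-s$ or $x=1-t$ lies in $\cO$ exactly for $0<t<s$. The bound follows from Lemmas~\ref{lem:packet} and~\ref{lem:legendre}.

In case (ii), choose eigenvectors $v_\pm\in\cE_{\pm1}$ with $B^\top v_+=B^\top v_-=w$ and $|w|=1$. Let $\zeta(y)$ be $0$ for $y\le-s$, equal to $1+y/s$ on $[-s,0]$, and $1$ for $y\ge0$. Set
\[
q=\zeta(x-t)\,v_+-\zeta(x+t-1)\,v_-,\qquad F=\big(\zeta(x-t)-\zeta(x+t-1)\big)\,w .
\]
As $s\to0$, we have $\|F\|^2_{(0,1)\times\R}\to\frac12$. For $s<\frac12$, the function $F$ vanishes on $(0,1)\times\cO$ outside four disjoint triangles, and
\[
\|F\|^2_{(0,1)\times\cO}=2\int_{-s}^0\Big((-y)\,\zeta(y)^2+(s+y)(1-\zeta(y))^2\Big)dy=\frac{s^2}3 .
\]
It remains to approximate $q$ by admissible solutions. Replace $\zeta(y)$ by $\zeta(y)\chi(y/L)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. This changes $F$ by $O(1/L)$ on a set of area $O(L)$, hence by $O(L^{-1/2})$ in $L^2$. After mollifying the profile, we see that \eqref{eq:kappa} holds for $F$. Therefore $\kappa\ge(\frac12-o(1))\cdot3s^{-2}$.
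\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

Two different features of the pair $(A,B)$ govern the cost of localization. For diagonalizable systems and arbitrary sets of a given density, the bound is set by the Kalman index. For a fixed bounded-gap set near the critical time, in the cases covered by Theorem~\ref{thm:critical}, only the slowest generalized eigenspaces and their images under $B^\top$ enter the leading term.

Three questions remain open. The first is the critical rate for resonant systems with $r_*\ge2$, where the jump $w$ in \eqref{eq:jump} may be a nonconstant polynomial. The second is the optimal exponent in \eqref{eq:main} in the presence of Jordan blocks. The third is whether $2K+1$ can be lowered for incommensurable speeds, for which the periodic solution of Section~\ref{sec:sharp} need not exist.

\appendix

\section{Two facts about polynomials}\label{app}

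\begin{proof}[Proof of Lemma~\ref{lem:interp}]
It suffices to treat real-valued $u$. Split $E$, from left to right, into $2n+1$ consecutive portions of equal measure. Let $E^0,\dots,E^n$ be the first, third, fifth, and so on. Points $z_i\in E^i$ are at mutual distances at least $\theta|Q|/(2n+1)$. The Lagrange basis polynomials $l_i$ for these nodes therefore satisfy $|Q|^k|l_i^{(k)}(x_0)|\le C_n\theta^{-n}$.

By Rolle's theorem, each derivative of order at most $n$ of $u-\sum_iu(z_i)l_i$ has a zero in $Q$. Hence
\[
|Q|^k\Big|u^{(k)}(x_0)-\sum_iu(z_i)\,l_i^{(k)}(x_0)\Big|\le|Q|^{n+1}\sup_Q|u^{(n+1)}| .
\]
Average over $(z_0,\dots,z_n)\in E^0\times\dots\times E^n$. The average of $|Q|^k\sum_iu(z_i)l_i^{(k)}(x_0)$ has the form $\int_E\omega u$, with $\omega$ independent of $u$ and $|\omega|\le C_n\theta^{-n}|E|^{-1}$. The difference $|Q|^ku^{(k)}(x_0)-\int_E\omega u$ is a linear functional of $u^{(n+1)}\in C(\overline Q)$ of norm at most $|Q|^{n+1}$. The Riesz representation theorem provides $\nu$.
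\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:legendre}]
The case $n=0$ is immediate, so let $n\ge1$. By the extremal property of Legendre polynomials, every $P(t)=\sum_{j\le n}P_jt^j$ satisfies
\begin{equation}\label{eq:leg}
\|P\|^2_{(0,a)}\ge\frac{|P_n|^2\,a^{2n+1}}{(2n+1)\binom{2n}{n}^2},
\end{equation}
with equality for the Legendre polynomial of degree $n$ on $(0,a)$. As $a=s\to0$, its monic version tends to $t^n$, whose squared norm on $(0,1)$ is $1/(2n+1)$. This proves the lower bound, with $b=0$.

For the upper bound, let $\|P\|_{(0,1)}=1$. We may assume $\|P\|^2_{(0,a)\cup(1-b,1)}\le s^{2n+1}$, since otherwise the quotient is less than $s^{-(2n+1)}$. By symmetry we may also assume $a\ge s/2$. Rescaling $(0,a)$ to $(0,1)$ gives $|P_j|\le Cs^{n-j}$. Thus $P=P_nt^n+O(s)$ on $[0,1]$, and $|P_n|^2=2n+1+O(s)$. For small $s$ we then have $|P|\ge1$ on $(1-s,1)$, which forces $b\le s^{2n+1}$. Hence $a=s(1+o(1))$, and \eqref{eq:leg} gives the upper bound.
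\end{proof}

\end{document}
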